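\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\I}[1]{\boldsymbol{1}_{#1}}
\newcommand{\sign}{\operatorname{sign}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{\bf Sharp Uniform Risk Bounds for Dependent Data\\via an Effective Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Vapnik-Chervonenkis (VC) risk bound has been claimed to hold unchanged for arbitrarily dependent data. This is false, but we prove that it holds for every sequence once the sample size is replaced by an effective size $m$, defined from the conditional laws of single observations. No mixing, coupling or stationarity is assumed, and the bounded difference inequality may fail. We then determine the worst-case generalization gap, leading constant included: for VC-dimension $d$, it is $(1+o(1))\sqrt{d\log(m/d)/m}$. Thus the logarithm, which can be removed for independent data, is necessary here. For general bounded losses, we obtain a chaining bound with classical covering numbers, and show that the worst-case Rademacher complexity on $m$ points controls the gap up to logarithmic factors. An application to scenario-based optimization follows.
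\end{abstract}

\section{Introduction}

A uniform risk bound compares the risk $L_n(f)$ and the empirical risk $\hat L_n(f)$ simultaneously for all models $f$ in a class $\F$. For classifiers with growth function $\Pi_\F$ and $n$ independent observations, the classical bound \cite{Vapnik} states that, with probability at least $1-\delta$,
\begin{equation}\label{eq:claim}
\forall f\in\F,\quad L_n(f)\le \hat L_n(f)+\sqrt{8\,\frac{\log\Pi_\F(2n)+\log\frac2\delta}{n}} .
\end{equation}
Lauer \cite[Theorem 3]{Lauer} asserts \eqref{eq:claim} for all dependent sequences. This cannot be true. Let $Z_1=\dots=Z_n$ carry one fair random label and let $\F$ contain the two constant classifiers. Both have risk $1/2$, and one of them has empirical risk $0$, whatever $n$ is. The proof in \cite[App.~C]{Lauer} multiplies symmetric random variables by independent signs, which preserves the law of each variable but not their joint law.

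Dependence must therefore enter the bound. We show that it can enter through a single number, which is defined for every sequence and does not involve $\F$, and we find the best possible bound in terms of this number.

\paragraph{Related work}
VC classes satisfy a uniform law of large numbers under ergodic sampling, but without a rate \cite{AN}. Rates are known for $\beta$-mixing sequences \cite{Yu,Rio,MR,DM}, whose distant future, taken as a whole, is nearly independent of the past. Coupling conditions \cite{Marton,KR} provide bounded difference inequalities, which control the uniform deviation around its mean.

Under Dobrushin's condition with coefficient $a<1$, learnability was proved in \cite{DDDJ}. Recently, Chen, Liang and Wang \cite{CLW} obtained the optimal uniform rate $\sqrt{d/((1-a)n)}$. This is the closest earlier result. Its hypothesis constrains the law of each observation given all the others, in every configuration.

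Martingale methods apply to arbitrary sequences, but they lead to sequential complexities \cite{RST}, and hence to the Littlestone dimension \cite{ABDMNY}, which is already infinite for thresholds on the line. We also use a martingale. Its values are probability measures, and their positivity is what allows us to keep the VC-dimension.

\paragraph{Contribution}
We reveal the data step by step and measure, in total variation, how far each step moves the conditional expectation of the empirical measure. The effective size $m$ is the inverse of the sum of the squared moves. We prove the following.
\begin{itemize}
\item Inequality \eqref{eq:claim} holds for every sequence with $m$ in place of $n$, with the constant $6$ in place of $8$, and with $\Pi_\F(m)$ in place of $\Pi_\F(2n)$ (Sect.~\ref{sec:vc}).
\item The largest possible expected gap is $(1+o(1))\sqrt{d\log(m/d)/m}$ as $m/d\to\infty$, uniformly in $d$. The logarithm is needed for every class of infinite Littlestone dimension, even when $m=n$ (Sect.~\ref{sec:exact}).
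\item Every bounded loss class satisfies a chaining bound with non-sequential covering numbers, and a Rademacher bound up to a factor $\log^2m$ (Sect.~\ref{sec:rad}).
\item Random programs with dependent scenarios have an explicit sample complexity in terms of $m$ (Sect.~\ref{sec:scenario}).
\end{itemize}

The main step is to dominate the uniform deviation by a functional that is smooth in total variation, built from a Poisson resample. Several ingredients have antecedents. Smooth potentials are standard for vector-valued martingales \cite{Pinelis}. Random subsamples yield Chernoff bounds in \cite{IK}, Poisson samples stabilize online learners in \cite{HHSY}, and our count of patterns is in the style of \cite{CS}. The split into a finite net and rare disagreements in Theorem~\ref{thm:upper} appears in \cite{HRS,CLW}, and \cite[Lemma 5.2]{CLW} contains a closely related count. The lower bound uses Horstein's bisection scheme \cite{Horstein}, and the truncation along the chain follows an idea of \cite{Ossiander}.

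The approach has limits. The effective size must be bounded from a model of the data. It does not give fast rates (Sect.~\ref{sec:scenario}). Also, specific hypotheses such as that of \cite{CLW} allow the logarithm to be removed, which our lower bound rules out in general.

\section{Preliminaries}

We first define the effective size, and then give the two lemmas that take the place of the bounded difference inequality.

\subsection{Learning framework}

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be arbitrary random variables in a standard Borel space $\Z=\X\times\Y$. Write
$$
\hat\mu=\frac1n\sum_{i=1}^n\delta_{Z_i},\qquad \mu=\E\hat\mu,\qquad \nu g=\int g\,d\nu,\qquad \|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)| .
$$
For a loss $\ell$ with values in $[0,1]$, let $\ell_f(x,y)=\ell(f(x),y)$ and $\LL=\{\ell_f:f\in\F\}$. As in \cite{Lauer}, $L_n(f)=\mu\ell_f$ and $\hat L_n(f)=\hat\mu\ell_f$. We study the gap
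$$
S=\sup_{f\in\F}\big(L_n(f)-\hat L_n(f)\big).
$$
All classes are nonempty, countable and made of measurable functions or sets. By dominated convergence, the bounds extend to pointwise limits of sequences of their members.

\begin{definition}[Effective size]
Let $(\A_t)_{0\le t\le T}$ be a filtration such that $\A_0$ is trivial and all the $Z_i$ are $\A_T$-measurable. Set
$$
\mu_t=\frac1n\sum_{i=1}^nP(Z_i\in\cdot\mid\A_t),\qquad \Delta_t=\|\mu_t-\mu_{t-1}\| ,
$$
so that $\mu_0=\mu$ and $\mu_T=\hat\mu$. For an integer $m\ge1$, the sequence has {\em effective size $m$} if some such filtration satisfies $\sum_t\operatorname{ess\,sup}\Delta_t^2\le1/m$. It has {\em effective size $m$ in mean} if some such filtration satisfies $\sum_t\E\Delta_t^2\le1/m$.
\end{definition}

Every sequence has effective size $1$ (take $T=1$). Independent observations have effective size $n$, since the natural filtration $\A_t=\sigma(Z_1,\dots,Z_t)$ gives $\Delta_t\le1/n$. In the next examples, sizes are rounded down and assumed to be at least one.

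\begin{example}[Decay of memory for single observations]
Let $b_{t,i}$ be the total variation distance between the law of $Z_i$ given $Z_1,\dots,Z_t$ and its marginal law. The natural filtration gives $n\Delta_t\le1+\sum_{i>t}(b_{t,i}+b_{t-1,i})$. If $b_{t,t+k}\le\varphi(k)$, we obtain the effective size $n/(1+2\sum_k\varphi(k))^2$. If only $\E b_{t,t+k}\le\beta(k)$, with $B=\sum_kk\beta(k)<\infty$, then $\E(\sum_kb_{t,t+k})^2\le\sum_{k,l}\beta(\max\{k,l\})\le2B$, and we obtain $n/(1+\sqrt{8B})^2$ in mean. Unlike mixing coefficients, $\varphi$ and $\beta$ involve only one future observation at a time.
\end{example}

\begin{example}[Markov chains]
Suppose that the laws of a Markov chain after $\tau\le n$ steps from any two states are within distance $1/2$. Reveal the chain in blocks of length $\tau$. Then $n\Delta_t\le\tau+\sum_{k\ge1}2^{-\lfloor k/\tau\rfloor}\le3\tau$ and $T\le2n/\tau$, which gives the effective size $n/(18\tau)$ for any initial law.
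\end{example}

\begin{example}[No mixing and no concentration]
Let $\theta$ be uniform on $\{0,1/2\}$ and $W_1,\dots,W_{n/2}$ be uniform on $[0,1)$, all independent. Set $Z_{2i-1}=W_i$ and $Z_{2i}=W_i+\theta \bmod 1$. Revealing $\theta$ moves no marginal law, and revealing $W_i$ then moves two. So the sequence has effective size $n/2$. Yet it is not mixing, because each pair determines $\theta$. Moreover, the fraction of pairs with equal entries has differences bounded by $2/n$ and equals $0$ or $1$ with equal probabilities. No condition that yields a bounded difference inequality, such as those of \cite{Marton,KR,CLW}, can thus hold with constants independent of $n$.
\end{example}

\subsection{Basic tools}

\begin{definition}[Smooth functionals]
A measurable real function $U$ of a probability measure on $\Z$ is {\em $(\alpha,\kappa)$-smooth} if there is a bounded, jointly measurable $h_\nu(z)$ with $\sup_zh_\nu(z)-\inf_zh_\nu(z)\le\alpha$ such that
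$$
\forall\nu,\nu',\quad U(\nu')\le U(\nu)+(\nu'-\nu)h_\nu+\kappa\|\nu'-\nu\|^2 .
$$
Its {\em cost} is $c(U)=U(\mu)+\kappa/m$.
\end{definition}

Under nonnegative linear combinations of functionals, $\alpha$, $\kappa$ and the cost combine linearly.

\begin{lemma}[Deviation of a smooth functional]\label{lem:mart}
Let $U$ be $(\alpha,\kappa)$-smooth. If the sequence has effective size $m$ in mean, then $\E U(\hat\mu)\le c(U)$. If it has effective size $m$, then for any $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
U(\hat\mu)\le c(U)+\alpha\sqrt{\frac{2\log\frac1\delta}{m}} .
$$
\end{lemma}
\begin{proof}
The variables $M_t=(\mu_t-\mu_{t-1})h_{\mu_{t-1}}$ satisfy $\E[M_t\mid\A_{t-1}]=0$ and $|M_t|\le\alpha\Delta_t$. By telescoping, $U(\hat\mu)\le U(\mu)+\sum_tM_t+\kappa\sum_t\Delta_t^2$. Take expectations for the first claim, and apply the Azuma--Hoeffding inequality for the second.
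\end{proof}

For $\lambda>0$, the {\em Poisson sample} $\Xi_{\lambda,\nu}$ is the multiset of $K_\lambda$ independent draws from $\nu$, where $K_\lambda$ is an independent Poisson variable of mean $\lambda$. We write $\xi(A)$ for the number of points of a multiset $\xi$ in $A$. A measurable function $\psi$ from finite multisets to $[0,\infty)$ is {\em decreasing} if adding a point never increases it. The next lemma is proved in App.~\ref{app:smooth}.

\begin{lemma}[Two smooth functionals]\label{lem:smooth}
(i) Let $H>0$ and let $\G$ consist of at most $e^H$ functions, each with values in an interval of length one. There is a smooth $U$ with $\alpha=1$ and $c(U)\le\sqrt{2H/m}$ such that $U(\nu)\ge\max_{g\in\G}(\mu-\nu)g$ for all $\nu$.

(ii) If $\psi$ is decreasing and $\psi(\emptyset)>0$, then $U(\nu)=\frac1\lambda\log\E\psi(\Xi_{\lambda,\nu})$ is $(1,\lambda)$-smooth.
\end{lemma}

\section{Classification bounds in terms of the VC-dimension}
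\label{sec:vc}

In this section, $\Y=\{-1,+1\}$ and $\ell(\hat y,y)=\I{\hat y\ne y}$. The growth function $\Pi_\F(k)$ is the largest number of labelings of $k$ points by $\F$, and the VC-dimension $d$ is the largest $k$ with $\Pi_\F(k)=2^k$. For use in Sect.~\ref{sec:rad}, we state the key lemma for pairs of sets, that is, for partial concepts in the sense of \cite{AHHM}.

\begin{definition}[Patterns]
Let $\PP$ be a family of pairs $(A,B)$ of disjoint subsets of $\Z$. A set $I\subset\{1,\dots,k\}$ is a {\em pattern} on $z_1,\dots,z_k$ if some pair satisfies $z_i\in A$ for all $i\in I$ and $z_i\in B$ for all $i\notin I$. We denote by $\Pi_\PP(k)$ the largest number of patterns on $k$ points.
\end{definition}

The following lemma replaces symmetrization (proof in App.~\ref{app:ghost}). It is a statement about measures, in which the training sample plays no part. Independent points are used only to evaluate the functional at $\mu$.

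\begin{lemma}[Smooth domination]\label{lem:ghost}
For any $\lambda>0$, there is a $(1,\lambda)$-smooth $U$ such that
\begin{equation}\label{eq:dom}
\forall\nu,\quad U(\nu)\ge\sup_{(A,B)\in\PP}\big(\mu(A)+\nu(B)-1\big)
\end{equation}
and $U(\mu)\le\frac1\lambda\log\E\,\Pi_\PP(K_\lambda)$. Moreover, if $2\Pi_\PP(k)\le e^H$ for all $k\le m$, then \eqref{eq:dom} holds for a smooth $U$ with $\alpha=1$ and $c(U)\le2\sqrt{H/m}$.
\end{lemma}

\begin{theorem}[VC risk bound for arbitrary sequences]\label{thm:vc}
Let $\F$ have VC-dimension $d$. Let $\epsilon_m$ be either of
$$
2\sqrt{\frac{\log(2\Pi_\F(m))}{m}}\qquad\text{and, if }1\le d<m,\qquad\sqrt{\frac{2d\log\frac md}{m}}+\sqrt{\frac dm}\,.
$$
If the sequence has effective size $m$, then for any $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
\forall f\in\F,\quad L_n(f)\le\hat L_n(f)+\epsilon_m+\sqrt{\frac{2\log\frac1\delta}{m}} .
$$
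If it has effective size $m$ in mean, then $\E S\le\epsilon_m$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:ghost} to the pairs $(A_f,A_f^c)$, where $A_f=\{(x,y):f(x)\ne y\}$ is the error set of $f$. Then $\Pi_\PP\le\Pi_\F$ and $S\le U(\hat\mu)$, so the first value of $\epsilon_m$ follows from Lemma~\ref{lem:mart}. For the second, Sauer's lemma gives, for any $r\in(0,1)$,
\begin{equation}\label{eq:sauer}
\Pi_\F(k)\le\sum_{i\le d}\binom ki\le r^{-d}(1+r)^k .
\end{equation}
Hence $\E\,\Pi_\PP(K_\lambda)\le r^{-d}e^{\lambda r}$, and the choice $\lambda=\sqrt{md\log(1/r)}$ yields
\begin{equation}\label{eq:cost}
c(U)\le r+2\sqrt{\frac{d\log(1/r)}{m}} .
\end{equation}
Take $r=\sqrt{d/m}$ and apply Lemma~\ref{lem:mart}.
\end{proof}

By the Cauchy--Schwarz inequality, Theorem~\ref{thm:vc} implies that, with probability at least $1-\delta$,
$$
\forall f\in\F,\quad L_n(f)\le\hat L_n(f)+\sqrt{6\,\frac{\log\Pi_\F(m)+\log\frac2\delta}{m}} .
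$$
In particular, \eqref{eq:claim} is true for every sequence with effective size $\lceil3n/4\rceil$.

\begin{example}[Numerical values]
For $d=10$, $m=10^5$ and $\delta=0.05$, Theorem~\ref{thm:vc} bounds the gap by $0.061$. With $n=10^5$, the VC-dimension form of \eqref{eq:claim} stated in \cite{Lauer} gives $0.095$.
\end{example}

\subsection{The exact worst-case rate}
\label{sec:exact}

The leading constant $\sqrt2$ in Theorem~\ref{thm:vc} can be lowered to $1$ at the price of a larger second-order term (proof in App.~\ref{app:upper}).

\begin{theorem}[Sharp upper bound]\label{thm:upper}
Let $\F$ have VC-dimension $d\ge1$, assume that $\Lambda=\log(m/d)\ge1$, and let
$$
\epsilon_m^*=\sqrt{\frac dm}\Big(\sqrt\Lambda+23\,\Lambda^{1/6}\Big).
$$
If the sequence has effective size $m$ in mean, then $\E S\le\epsilon^*_m$. If it has effective size $m$, then $S\le\epsilon_m^*+3\sqrt{2\log(1/\delta)/m}$ with probability at least $1-\delta$.
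\end{theorem}

The constant $1$ cannot be improved (proof in App.~\ref{app:lower}). To state the second part of the result, call a {\em strategy} of length $T$ a sequence of queries $x_t=x_t(\sigma_1,\dots,\sigma_{t-1})\in\X$, $t\le T$, that depend on signs $\sigma_t\in\{-1,+1\}$. A class has {\em infinite Littlestone dimension} if there are strategies of every length for which each sign sequence satisfies $\sigma_t=f(x_t)$, $t\le T$, for some $f\in\F$. Linear classifiers are an example.

\begin{theorem}[Lower bounds]\label{thm:lower}
(i) For each $d\ge1$, there is a class of VC-dimension $d$ such that, for all $n\ge m$, some sequence of length $n$ and effective size $m$ satisfies
$$
\E S\ge(1-o(1))\sqrt{\frac{d\log\frac md}{m}},
$$
where the $o(1)$ term depends only on $m/d$ and vanishes as $m/d\to\infty$.

(ii) For every class of infinite Littlestone dimension and all $n\ge m\ge16$, some sequence of length $n$ and effective size $m$ satisfies $\E S\ge\frac12\sqrt{(\lfloor\log_4m\rfloor-1)/m}$.

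In both cases, the natural filtration achieves the effective size.
\end{theorem}

Together, these two theorems give our main result. Taking the supremum over all classes of VC-dimension $d$ and all sequences of length $n\ge m$ with effective size $m$,
$$
\sup\ \E\sup_{f\in\F}\big(L_n(f)-\hat L_n(f)\big)=(1+o(1))\sqrt{\frac{d\log\frac md}{m}}\qquad\text{as }\frac md\to\infty,
$$
uniformly in $d$ and $n$. The same holds for effective size in mean.

\subsection{Regression losses}

The proofs of Theorems~\ref{thm:vc} and~\ref{thm:upper} use only the family of error sets, so they apply to any family of sets. For a real-valued loss, $L_n(f)-\hat L_n(f)=\int_0^1(\mu-\hat\mu)\{\ell_f>s\}\,ds$. Both theorems thus hold with $d$ the VC-dimension of the level sets $\{\ell_f>s\}$.

\section{Chaining and Rademacher complexity-based bounds}
\label{sec:rad}

We now allow any loss class $\LL$ with values in $[0,1]$, including those whose level sets have infinite VC-dimension, as happens for kernel machines.

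\begin{definition}[Capacity measures]
The covering number $\N_\infty(\epsilon,m)$ is the least $N$ such that, for any $z_1,\dots,z_m$, the set $\{(g(z_i))_{i\le m}:g\in\LL\}$ is covered by $N$ closed balls of radius $\epsilon$ in the supremum norm. With independent fair signs $\sigma_i$, the worst-case Rademacher complexity is
$$
\RR_m=\sup_{z_1,\dots,z_m}\E\sup_{g\in\LL}\frac1m\sum_{i=1}^m\sigma_ig(z_i).
$$
\end{definition}

The next two results are proved in App.~\ref{app:chain} and App.~\ref{app:rad}.

\begin{theorem}[Chaining for arbitrary sequences]\label{thm:chain}
Let $H_j=\log(2\N_\infty(2^{-j-2},m))$. If the sequence has effective size $m$, then for any integer $J\ge0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
\forall f\in\F,\quad L_n(f)\le\hat L_n(f)+2^{1-J}+58\sum_{j=1}^J2^{-j}\sqrt{\frac{H_j}{m}}+14\sqrt{\frac{2\log\frac1\delta}{m}} .
$$
If it has effective size $m$ in mean, then $\E S\le2^{1-J}+58\sum_{j=1}^J2^{-j}\sqrt{H_j/m}$.
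\end{theorem}

\begin{corollary}[Rademacher bound]\label{cor:rad}
There is a universal constant $C$ such that, for any sequence with effective size $m\ge2$, with probability at least $1-\delta$,
$$
\forall f\in\F,\quad L_n(f)\le\hat L_n(f)+C\,\RR_m\log^2m+C\sqrt{\frac{\log\frac2\delta}{m}} .
$$
\end{corollary}

This is a valid counterpart of \cite[Corollary 1]{Lauer}. For thresholds, both $\RR_m$ and the usual chaining bound with $L_2$ covering numbers are $O(m^{-1/2})$. By Theorem~\ref{thm:lower}, the factor $\log^2m$ therefore cannot be reduced below order $\sqrt{\log m}$, and $\N_\infty$ cannot be replaced by $L_2$ covering numbers.

\section{Application to scenario-based optimization}
\label{sec:scenario}

A random program returns a point $\hat\theta\in\Theta$ that satisfies the sampled constraints $f(X_i,\hat\theta)\le0$, $i\le n$. Here $Z_i=X_i$, and the probability of violation is $V(\theta)=\mu\{x:f(x,\theta)>0\}$. For stationary scenarios, this is the probability that $\theta$ violates a fresh scenario.

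\begin{corollary}[Sample complexity]
Let the sets $\{x:f(x,\theta)>0\}$ have VC-dimension $d\ge1$, and let $\epsilon,\delta\in(0,1)$. If the scenarios have effective size
$$
m\ge\frac{24}{\epsilon^2}\Big(d\log\frac2\epsilon+\log\frac1\delta\Big),
$$
then, with probability at least $1-\delta$, every $\theta$ that satisfies the sampled constraints has $V(\theta)\le\epsilon$.
\end{corollary}
\begin{proof}
Such a $\theta$ has zero empirical risk. By \eqref{eq:cost} with $r=\epsilon/2$, Lemma~\ref{lem:mart} and the Cauchy--Schwarz inequality, $V(\theta)\le\epsilon/2+\sqrt{6(d\log(2/\epsilon)+\log(1/\delta))/m}\le\epsilon$.
\end{proof}

The order $\epsilon^{-2}$ is necessary, in contrast with independent scenarios. Suppose that $\theta$ satisfies the constraint at $x$ and violates it at $x'$. Start from $n$ copies of $x$ and, with probability $1/2$, replace $2k$ randomly chosen ones by $x'$. The filtration with $T=1$ gives $\Delta_1=k/n=V(\theta)$, so this exchangeable sequence has effective size $\lfloor V(\theta)^{-2}\rfloor$. Yet $\theta$ is feasible with probability $1/2$.

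\section{Conclusions}

Classical capacity measures give uniform risk bounds for every dependent sequence, provided that its length is replaced by its effective size. For VC classes, the worst-case gap is asymptotically $\sqrt{d\log(m/d)/m}$. The logarithm in Vapnik's bound is thus a real cost of dependence, and its optimal constant is one.

Two questions remain open. We do not know the order of the second term in Theorem~\ref{thm:upper}, nor the right power of the logarithm in Corollary~\ref{cor:rad}, which lies between $1/2$ and $2$.

\appendix

\section{Proof of Lemma~\ref{lem:smooth}}
\label{app:smooth}

Let $D=\nu'-\nu$, $\Delta=\|\nu'-\nu\|$ and $\nu_s=\nu+sD$ for $s\in[0,1]$. The positive and negative parts of $D$ both have mass $\Delta$.

(i) Take $U(\nu)=\frac1\lambda\log\sum_{g\in\G}e^{\lambda(\mu-\nu)g}$. The derivative of $U(\nu_s)$ at $s=0$ is $Dh_\nu$, where $-h_\nu$ is a convex combination of the $g$. The second derivative is $\lambda$ times a weighted variance of the numbers $Dg\in[-\Delta,\Delta]$, so it is at most $\lambda\Delta^2$. Thus $U$ is $(1,\lambda/2)$-smooth, with cost at most $H/\lambda+\lambda/(2m)$. Choose $\lambda=\sqrt{2mH}$.

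(ii) Let
$$
\phi(s)=\E\psi(\Xi_{\lambda,\nu_s})=e^{-\lambda}\sum_{k\ge0}\frac{\lambda^k}{k!}\int\psi\,d\nu_s^{\otimes k}\ \ge\ e^{-\lambda}\psi(\emptyset)>0 .
$$
Since $\psi$ is symmetric and bounded by $\psi(\emptyset)$, we can differentiate term by term. Writing $\xi+z$ for the addition of a point, this gives
\begin{align*}
\phi'(s)&=\lambda\int\E\psi(\Xi_{\lambda,\nu_s}+z)\,dD(z),\\
\phi''(s)&=\lambda^2\iint\E\psi(\Xi_{\lambda,\nu_s}+z+z')\,dD(z)\,dD(z').
\end{align*}
Both integrands lie in $[0,\phi(s)]$, because $\psi$ is decreasing and $\nu_s$ is a probability measure. The positive part of $D\otimes D$ has mass $2\Delta^2$. Therefore $(\log\phi)''\le\phi''/\phi\le2\lambda^2\Delta^2$, and Taylor's formula yields
$$
U(\nu')\le U(\nu)+Dh_\nu+\lambda\Delta^2,\qquad h_\nu(z)=\frac{\E\psi(\Xi_{\lambda,\nu}+z)}{\E\psi(\Xi_{\lambda,\nu})}\in[0,1].
$$

\section{Proof of Lemma~\ref{lem:ghost}}
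\label{app:ghost}

With the convention $\sup\emptyset=0$, define the decreasing function
$$
\psi(\xi)=\sup\big\{e^{\lambda\mu(A)}:(A,B)\in\PP,\ \xi\subset B\big\},
$$
and let $U$ be the functional of Lemma~\ref{lem:smooth}(ii). For each pair, $P(\Xi_{\lambda,\nu}\subset B)=e^{-\lambda(1-\nu(B))}$. So $\E\psi(\Xi_{\lambda,\nu})\ge e^{\lambda(\mu(A)+\nu(B)-1)}$, which is \eqref{eq:dom}.

To bound $U(\mu)$, draw $j+k$ independent points from $\mu$. Let $a_{j,k}$ be the probability that, for some pair, the first $j$ points are in $A$ and the last $k$ are in $B$. By exchangeability, the expected number of patterns on $l$ independent points is $\sum_{j+k=l}\binom lja_{j,k}$. Averaging over $l=K_\lambda$ gives
\begin{equation}\label{eq:count}
\sum_{k\ge0}e^{-\lambda}\frac{\lambda^k}{k!}\sum_{j\ge0}\frac{\lambda^j}{j!}\,a_{j,k}\le\E\,\Pi_\PP(K_\lambda).
\end{equation}
Conditioning on the multiset $\xi_k$ of the last $k$ points, we have, with $0^0=1$,
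$$
a_{j,k}\ge\E\sup\big\{\mu(A)^j:(A,B)\in\PP,\ \xi_k\subset B\big\}.
$$
A sum of suprema is at least the supremum of the sums, so the inner sum in \eqref{eq:count} is at least $\E\psi(\xi_k)$. Hence $\E\psi(\Xi_{\lambda,\mu})\le\E\,\Pi_\PP(K_\lambda)$, as required.

For the last claim, the constant $U=1$ suffices if $H\ge m/4$. Otherwise, take $\lambda=\sqrt{mH}\le m/2$. One more point at most doubles the number of patterns, so $\Pi_\PP(k)\le\frac12e^H(1+2^{k-m})$ for all $k$. Since $\E2^{K_\lambda}=e^\lambda\le2^m$, we get $\E\,\Pi_\PP(K_\lambda)\le e^H$, and the cost is at most $H/\lambda+\lambda/m=2\sqrt{H/m}$.

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Set
$$
\rho=\sqrt{d/m},\qquad b=\Lambda^{1/6},\qquad a=\Lambda^{2/3},\qquad r=\frac{\rho e^{-a}}{b},\qquad\lambda=\frac{bd}{\rho}.
$$
Then $1\le b\le a\le\Lambda$, $\log(1/r)\le\Lambda/2+2a$ and $\lambda r/d=e^{-a}$.

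Let $\G$ be a maximal family of error sets with pairwise distances $\mu(A\triangle A')>r$. Haussler's packing theorem \cite{Haussler} states that $|\G|\le e(d+1)(2e/r)^d$. Thus $\log|\G|\le d(4+\log(1/r))\le d(\Lambda/2+6a)$. Lemma~\ref{lem:smooth}(i) provides a functional $U_1$ with
$$
c(U_1)\le\rho\sqrt{\Lambda+12a}\le\rho(\sqrt\Lambda+6b).
$$
Let $\HH$ be the family of symmetric differences $E$ of two error sets with $\mu(E)\le r$. By the maximality of $\G$,
\begin{equation}\label{eq:split}
S\le U_1(\hat\mu)+r+\sup_{E\in\HH}\hat\mu(E).
\end{equation}

For the last term, take the decreasing function $\psi(\xi)=\sup_{E\in\HH}2^{-\xi(E^c)}$ and
$$
U_2(\nu)=1+\frac2\lambda\log\E\psi(\Xi_{\lambda,\nu}).
$$
This functional is $(2,2\lambda)$-smooth by Lemma~\ref{lem:smooth}(ii). Since $\E2^{-\Xi_{\lambda,\nu}(E^c)}=e^{-\lambda\nu(E^c)/2}$, we have $U_2(\nu)\ge\sup_{E\in\HH}\nu(E)$. On $k$ points, $\psi(\xi)=2^{-k}2^{\sup_E\xi(E)}$. Absorbing the factor $2^{-k}$ into the Poisson weights gives
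$$
U_2(\mu)=\frac2\lambda\log\E2^W,\qquad W=\sup_{E\in\HH}\Xi_{\lambda/2,\mu}(E).
$$

Let $p_s$ be the probability that $s$ independent draws from $\mu$ lie in a common member of $\HH$. Counting subsets of size $s$ of the Poisson sample, we get $P(W\ge s)\le(\lambda/2)^sp_s/s!$.

To bound $p_s$, apply \eqref{eq:count} to the pairs $(E,E^c)$, $E\in\HH$, with the intensity $\lambda'=d/r$. For these pairs, $a_{s,k}\ge p_s(1-r)^k$. Also, by \eqref{eq:sauer}, there are at most $\Pi_\F(k)^2\le r^{-2d}(1+r)^{2k}$ patterns on $k$ points. Keeping only the terms with $j=s$,
$$
\frac{\lambda'^s}{s!}\,p_s\,e^{-\lambda'r}\le r^{-2d}e^{\lambda'(2r+r^2)}\le r^{-2d}e^{3d}.
$$
As $\lambda/\lambda'=e^{-a}$, it follows that $P(W\ge s)\le2^{-s}e^{-as}r^{-2d}e^{4d}$. Summing over $s\ge0$,
$$
\log\E e^{aW}\le\log\big(2r^{-2d}e^{4d}\big)\le d(5+\Lambda+4a)\le10\,d\Lambda .
$$
Since $a>\log2$, Jensen's inequality gives $\log\E2^W\le\frac{\log2}{a}\,10\,d\Lambda\le7db^2$. Therefore
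$$
c(U_2)\le\frac{14db^2}{\lambda}+\frac{2\lambda}{m}=16\,b\rho .
$$

By \eqref{eq:split}, $S\le U(\hat\mu)$ for $U=U_1+r+U_2$. This functional has $\alpha=3$ and, since $r\le b\rho$, cost at most $\rho(\sqrt\Lambda+23b)$. Lemma~\ref{lem:mart} concludes the proof.

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We first turn a strategy into a data sequence. Below, the $\sigma_t$ are independent fair signs.

\begin{lemma}\label{lem:strategy}
Consider a strategy of length $T\ge1$ whose queries lie in a fixed set of $M$ points, and which never queries a point more than $q$ times. If $4M^2q^2\le Tm$, then $T\le m/4$, and for every $n\ge m$ there is a sequence of length $n$, with effective size $m$ for its natural filtration, such that
$$
\E S\ge\frac{1-\sqrt{T/m}}{\sqrt{Tm}}\ \E\sup_{f\in\F}\sum_{t=1}^T\sigma_tf(x_t).
$$
\end{lemma}
\begin{proof}
Since $T\le Mq$, we have $T\le m/4$. Let $k=\lfloor n/\sqrt{Tm}\rfloor\ge1$, so that $2kMq\le n$. Allot $q$ batches of $2k$ observations to each of the $M$ points. For $t=1,\dots,T$, use one batch of $x_t$ to output $2k$ copies of $(x_t,\sigma_t)$. Then, for each unused batch of each point $x$, taken in a fixed order, output $k$ copies of $(x,1)$ and $k$ copies of $(x,-1)$. Fill the last $n-2kMq$ positions with a fixed observation. Then
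$$
\hat\mu=\bar\mu+\frac kn\sum_{t=1}^T\sigma_t\big(\delta_{(x_t,1)}-\delta_{(x_t,-1)}\big),
$$
where $\bar\mu$ is the deterministic measure that corresponds to leaving all batches unused. The summands are martingale differences, so $\mu=\bar\mu$. For the natural filtration, the move equals $k/n$ at the first observation of each used batch and is zero elsewhere. The squared moves sum to $Tk^2/n^2\le1/m$. Finally, $L_n(f)-\hat L_n(f)=\frac kn\sum_t\sigma_tf(x_t)$ and $k/n\ge1/\sqrt{Tm}-1/m$.
\end{proof}

\paragraph{Proof of (ii)}
Take a strategy of length $T=\lfloor\log_4m\rfloor-1$ along which every sign sequence is realized by $\F$. It involves $M\le2^T$ points and cannot repeat a query, so $q=1$ and $4M^2\le m$. The supremum in Lemma~\ref{lem:strategy} equals $T$, which gives $\E S\ge\frac12\sqrt{T/m}$.

\paragraph{Proof of (i)}
On $\X=\{1,\dots,d\}\times\{1,2,\dots\}$, let $\F$ consist of the classifiers with $f(i,x)=1$ if and only if $x\le k_i$, for integers $k_1,\dots,k_d$. Its VC-dimension is $d$. Fix $\epsilon\in(0,1)$, let $\Lambda=\log(m/d)\to\infty$, and set
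$$
q=\lceil\Lambda^2\rceil,\qquad N=\Big\lfloor\sqrt{\frac{m}{4dq}}\Big\rfloor,\qquad\eta=\sqrt{\frac{(1-\epsilon)\Lambda}{q}} .
$$
Then $\eta\to0$ and $\log N=(1/2-o(1))\Lambda$.

We describe $q$ queries in one row, following \cite{Horstein}. Start from the density $p_0=1$ on $[0,1]$. At step $t$, let $u_t$ be the median of $p_{t-1}$, query $x_t=\lceil Nu_t\rceil\in\{1,\dots,N\}$, and set
$$
p_t(\theta)=p_{t-1}(\theta)\big(1+\eta\,\sigma_t\sign(\theta-u_t)\big),
$$
which is again a positive probability density. Given all the signs, draw $\theta$ from $p_q$, and write $s_t=\sign(\theta-u_t)$ and $\zeta_t=\sigma_ts_t$. The joint density of the signs and $\theta$ is $\prod_{t\le q}(1+\eta\zeta_t)/2$. Consequently, the $\zeta_t$ are independent signs of mean $\eta$, each $\zeta_t$ is independent of $(\theta,\sigma_1,\dots,\sigma_{t-1})$, and $p_{t-1}$ is the conditional density of $\theta$ given $\sigma_1,\dots,\sigma_{t-1}$.

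Let $f_\theta$ be the threshold at $\lceil N\theta\rceil$. Then $f_\theta(x_t)=s_t$ unless $\lceil N\theta\rceil=x_t$, so
\begin{equation}\label{eq:drift}
\E[\sigma_tf_\theta(x_t)]=\eta\,\E[s_tf_\theta(x_t)]\ge\eta\big(1-2P(\lceil N\theta\rceil=x_t)\big).
\end{equation}
Given the earlier signs, the event $\lceil N\theta\rceil=x_t$ confines $\theta$ to an interval of length $1/N$. With $R=e^{(1-\epsilon/2)\Lambda/2}$, this gives
$$
P(\lceil N\theta\rceil=x_t)\le\frac RN+P\big(p_{t-1}(\theta)>R\big).
$$
The first term tends to zero. For the second, $\log p_{t-1}(\theta)$ is a sum of fewer than $q$ independent copies of $\log(1+\eta\zeta_1)$, which has mean $(1+o(1))\eta^2/2$ and variance $O(\eta^2)$. The sum thus has mean at most $(1-\epsilon+o(1))\Lambda/2$ and variance $O(\Lambda)$. By Chebyshev's inequality, the second term is $O(1/(\epsilon^2\Lambda))$, uniformly in $t$. Summing \eqref{eq:drift} over $t$, the expected supremum over the thresholds of one row is at least $(1-o(1))q\eta$.

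Now run this strategy on the $d$ rows in turn, with fresh signs. Then $T=dq$ and $M=dN$, the choice of $N$ ensures that $4M^2q^2\le Tm$, and $T/m=qe^{-\Lambda}\to0$. The thresholds of different rows can be chosen separately, so Lemma~\ref{lem:strategy} yields
$$
\E S\ge(1-o(1))\frac{dq\eta}{\sqrt{dqm}}=(1-o(1))\sqrt{\frac{(1-\epsilon)d\Lambda}{m}} .
$$
All error terms depend only on $\epsilon$ and $\Lambda$. Letting $\epsilon$ tend to zero slowly enough proves the claim.

\section{Proof of Theorem~\ref{thm:chain}}
\label{app:chain}

For $1\le j\le J$, let $\epsilon_j=2^{-j-2}$, $N_j=\N_\infty(\epsilon_j,m)$ and $r_j=\min\{1,2H_j/m\}\le\sqrt{2H_j/m}$.

\paragraph{Nets}
Let $\G_j\subset\LL$ be a maximal family whose distinct members satisfy $\mu\{|g-g'|>2\epsilon_j\}>r_j$. We claim that $|\G_j|\le N_j$. This is clear if $r_j=1$. Otherwise, suppose that there are $N_j+1$ members and draw $m$ independent points from $\mu$. The probability that two of these members differ by at most $2\epsilon_j$ at all the points is at most $\binom{N_j+1}{2}e^{-2H_j}<1$. So, on some $m$ points, no ball of radius $\epsilon_j$ contains two of them, which contradicts the definition of $N_j$.

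By maximality, each $g\in\LL$ has an approximation $g_j\in\G_j$ with $\mu\{|g-g_j|>2\epsilon_j\}\le r_j$.

\paragraph{Exceptional sets}
Consider the pairs
$$
A=\{|g-g'|\le2\epsilon_j\},\qquad B=\{|g-g'|>4\epsilon_j\},\qquad g\in\LL,\ g'\in\G_j .
$$
For a fixed $g'$, two functions $g$ that produce different patterns differ by more than $2\epsilon_j$ at one of the points. There are thus at most $N_j^2$ patterns on $k\le m$ points. Lemma~\ref{lem:ghost} with $H=2H_j$ gives a functional $V_j$ of cost at most $2\sqrt{2H_j/m}$. For the set $E_j=\{|g-g_j|>2^{-j}\}$, we then have, for all $g$ and $\nu$,
\begin{equation}\label{eq:exc}
\mu(E_j)\le r_j,\qquad\nu(E_j)\le V_j(\nu)+r_j .
\end{equation}

\paragraph{Links}
Let $g_0=0$, and let $w_j$ be $g_j-g_{j-1}$ clipped to $[-3\cdot2^{-j},3\cdot2^{-j}]$. As $g$ varies, $w_j$ ranges over at most $N_j^2\le e^{2H_j}$ functions. Lemma~\ref{lem:smooth}(i) gives a functional $U_j$ of cost at most $2\sqrt{H_j/m}$ with $(\mu-\nu)w_j\le6\cdot2^{-j}U_j(\nu)$ for all $g$ and $\nu$. Moreover,
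\begin{equation}\label{eq:chain}
\Big|g-\sum_{j=1}^Jw_j\Big|\le2^{-J}+8\sum_{j=1}^J2^{-j}\I{E_j}.
\end{equation}
Indeed, at a point outside all the $E_j$, no link is clipped and the sum equals $g_J$. Otherwise, let $i$ be the first index such that the point is in $E_i$. The links before $i$ are not clipped and sum to $g_{i-1}$, which is within $2\cdot2^{-i}$ of $g$. The remaining links contribute at most $6\cdot2^{-i}$.

\paragraph{Conclusion}
Integrating \eqref{eq:chain} against $\mu+\nu$ and using \eqref{eq:exc}, we obtain, for all $g\in\LL$,
$$
(\mu-\nu)g\le U(\nu):=2^{1-J}+\sum_{j=1}^J2^{-j}\big(6U_j(\nu)+8V_j(\nu)+16r_j\big).
$$
The functional $U$ is smooth with $\alpha\le14$. Since $12+32\sqrt2<58$, its cost is at most $2^{1-J}+58\sum_j2^{-j}\sqrt{H_j/m}$. Apply Lemma~\ref{lem:mart}.

\section{Proof of Corollary~\ref{cor:rad}}
\label{app:rad}

We pass through the fat-shattering dimension, as in \cite{SST}. Let $D_\gamma$ be the largest number of points $z_i$ with levels $s_i$ such that every sign vector $(\tau_i)$ satisfies $\tau_i(g(z_i)-s_i)\ge\gamma$ for some $g\in\LL$ and all $i$.

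Take $1\le D\le\min\{D_\gamma,m\}$ such points and repeat each of them $k=\lfloor m/D\rfloor\ge m/(2D)$ times. Completing the list to $m$ points cannot decrease the expected supremum, by Jensen's inequality. Khintchine's inequality then gives $m\RR_m\ge\gamma D\sqrt{k/2}\ge\frac\gamma2\sqrt{Dm}$. Hence
$$
D_\gamma\le4m\RR_m^2/\gamma^2<m\qquad\text{whenever }\gamma>2\RR_m .
$$
By \cite{ABCH} (see also \cite[Theorem 12.8]{AB}), there is a universal $C_1$ such that $\log\N_\infty(\epsilon,m)\le C_1(1+D_{\epsilon/4}\log^2(2m/\epsilon))$ whenever $\epsilon\le1$ and $D_{\epsilon/4}\le m$.

Let $\rho=\max\{\RR_m,m^{-1/2}\}$. The claim is trivial if $\rho\ge1/32$. Otherwise, let $J\ge0$ be the largest integer with $2^{-J-4}>2\rho$. Then $J\le\log_2m$ and $2^{1-J}\le128\rho$. For $j\le J$, the two bounds above give
$$
2^{-j}\sqrt{H_j/m}\le C_2\big(2^{-j}m^{-1/2}+\RR_m\log m\big)
$$
with a universal $C_2$. Summing over $j$ in Theorem~\ref{thm:chain} completes the proof.

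\end{document}
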